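# Beyond the Squared Path-Length in Hierarchical Semi-Online Precoding for Cooperative MIMO Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study cooperative precoding in which each access point (AP) has timely local channel state information (CSI), while global CSI arrives through a central controller (CC) after $\tau$ slots. The APs track a known precoding rule under per-AP power limits. Existing dynamic regret bounds for this problem are of first or second order in the drift of the system. We give an algorithm whose regret, apart from start-up and CSI error terms, is of fourth order in the channel drift. This holds when the rule is smooth and the local channels are bounded and uniformly of full row rank, and it needs no power margin. A lower bound for a two-AP network matches the dependence on delay, drift, conditioning and CSI error. We also find the optimal regret order for power-normalized zero-forcing, which is not smooth, under slow Gauss–Markov Rayleigh fading with exact local CSI and at least two APs and two users. If $\nu^2$ is the normalized $\tau$-slot innovation variance, the optimal regret per slot is $\Theta(\nu^3)$ when every AP has at least as many antennas as there are users, and $\Theta(\nu^2)$ otherwise. Schemes that use only delayed CSI incur $\Omega(\nu^2)$ in both cases.**

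***Index Terms*—Semi-online optimization, cooperative precoding, dynamic regret, CSI delay, minimax lower bound.**

## I. Introduction

Cooperative multiple-input multiple-output (MIMO) precoding requires global CSI, which a non-ideal backhaul delivers late. Each AP, however, observes its own channel promptly. Wang, Dong, Liang, Boudreau and Abou-Zeid [1] formulated this situation as hierarchical semi-online optimization and proposed the SOPIP algorithm. Their main theorems bound its dynamic regret, up to a start-up term, by

$$\mathcal O\big(\min\big\{\max\{\tau\Pi_T,\Delta_T\},\ \max\{\tau^2\Pi_{2,T},\Delta_{2,T}\}\big\}\big).\tag{1}$$

Here $\Pi_T$ and $\Pi_{2,T}$ are the path-length and squared path-length of the desired precoder, and $\Delta_T$ and $\Delta_{2,T}$ accumulate the gradient errors and their squares.

The bound (1) shows no benefit from timely local CSI. With exact CSI, simply executing the delayed desired precoder already attains it. We ask whether local CSI can improve the order of the regret.

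There are two obstacles. First, a change in one AP's channel changes the desired precoder of every AP, but only that AP sees the change. Second, the AP that sees it may already be transmitting at full power. Our contributions are as follows:

- We propose Balanced Anchoring with Local Compensation (BALC). The CC redistributes transmit power among the APs without changing the received signals. Each AP then supplies the whole network's first-order response to its own channel change.
- For a known smooth rule and bounded local channels of uniformly full row rank, BALC has regret $\mathcal O(\tau+\mathcal E_T+\tau^4\Gamma_{4,T})$. Here $\Gamma_{4,T}$ sums the fourth powers of the channel increments, and $\mathcal E_T$ sums the squared CSI errors (Theorem 1 and Corollary 1). A safeguarded version keeps this bound, and it also satisfies (1) under the strong convexity used in [1] (Theorem 2).
- On a two-AP network, we prove that no hierarchical scheme improves on BALC by more than a constant factor in the worst case, for small drift, CSI error and conditioning parameters (Theorem 3).
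- For the zero-forcing (ZF) rule and fading model simulated in [1], with exact local CSI, we determine the optimal regret order in the slow-fading limit. The result covers every ZF-feasible antenna configuration with at least two APs and two users (Theorem 4).

*Organization:* Section II reviews related work, and Section III gives the model. Section IV presents and analyzes BALC. Section V adds the safeguard and local delay. Section VI proves optimality, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Frobenius norm, $\langle A,B\rangle=\Re\{\mathrm{tr}\{A^HB\}\}$, and $A^\dagger$ is the pseudo-inverse. We set $\sigma(A)=\lambda_{\min}(AA^H)^{1/2}$, which is positive exactly when $A$ has full row rank. Derivatives are taken in real coordinates. We write $x\lesssim y$ for $x=\mathcal O(y)$, and $x\asymp y$ for $x=\Theta(y)$.

## II. Related Work

### A. Dynamic Regret

For strongly convex smooth losses, path-length and squared path-length bounds were proved in [2] and [3]. Zhao and Zhang [4] added a function-variation bound and analyzed the strategy of playing the last minimizer. Dynamic regret under general delays is treated in [5]. These algorithms act on past losses only, so our second-order lower bounds for centralized schemes apply to all of them. The hierarchical algorithms in [1], [6] use timely local data but analyze the resulting update as an inexact gradient step. Prediction-correction methods [7] gain accuracy from smoothness in time, which we do not assume.

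### B. Precoding with Distributed CSI

The idea that a well-informed transmitter can compensate for the others appears in active-passive ZF [8]. It is developed for backhaul delay in [9] and for instantaneous power limits in [10]. Those works study high-SNR rates.

The closest information structure to ours is that of Miretti and Stańczak [11]. They derive the optimal team MMSE precoder from timely local and delayed global CSI, for a known channel distribution, a constant target and average power penalties. We consider a channel-dependent target and hard power limits, and we bound the regret on individual channel sequences.

### C. Other Related Works

Several of our tools are classical. Alternating sums over rectangles obstruct approximation by sums of functions of separate variables [12]. The proof of Lemma 2 is inspired by Glaeser's inequality [13], by which a smooth nonnegative function has a small gradient wherever its value is small. The safeguard is the standard follow-the-leader rule [14].

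## III. System Model and Problem Formulation

### A. Cooperative MIMO Network Model

As in [1], $C$ APs serve $K$ single-antenna users. AP $c$ has $N^c$ antennas, and $N=\sum_cN^c$. The channel in slot $t$ is $H_t=[H_t^1,\dots,H_t^C]\in\mathbb C^{K\times N}$. A precoder $V\in\mathcal V$ stacks the blocks

$$V^c\in\mathcal V^c=\{V^c\in\mathbb C^{N^c\times K}:\|V^c\|\le p_c\},$$

where $p_c^2>0$ is the power limit of AP $c$. Let $p^2=\sum_cp_c^2$.

The desired precoder is $W_t=W(H_t)$, where the rule $W:\mathbb C^{K\times N}\to\mathcal V$ is fixed and known. Let $D(H)=HW(H)$ be the desired effective channel.

**Assumption 1.** $D$ is $L$-Lipschitz.

The rule simulated in [1] is power-normalized ZF, with $K\le N$:

$$W(H)=g(H)H^\dagger,\qquad g=\min_cg_c,\qquad g_c(H)=\frac{p_c}{\|(H^\dagger)^c\|}.\tag{2}$$

We set $g(H)=0$ if $H$ does not have full row rank. Then $D(H)=g(H)I$ for all $H$.

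### B. Cooperative Precoding with Delayed and Inaccurate CSI

AP $c$ observes an estimate $\hat H_t^c$, and the round-trip delay is $\tau\ge1$. A scheme is *hierarchical* if $V_t^c$ is a function of $\{\hat H_s^c\}_{s\le t}$, $\{\hat H_s\}_{s\le t-\tau}$ and a shared random seed. This class contains SOPIP and places no limit on backhaul rate or computation. A scheme is *centralized* if it uses only $\{\hat H_s\}_{s\le t-\tau}$ and the seed.

The loss and the dynamic regret are

$$f_t(V)=\|H_tV-D(H_t)\|^2,\qquad \mathrm{RE}_T^{\rm d}=\sum_{t=1}^Tf_t(V_t).$$

Let $\hat f_t$ be the same loss with $\hat H_t$ in place of $H_t$, and let $\hat W_t=W(\hat H_t)$. Except in Section VI-B, we assume $\|H_t\|^2\le B$ and $\|\hat H_t\|^2\le B$. Define

$$\Gamma_{q,T}=\sum_{t=2}^T\|H_t-H_{t-1}\|^q,\qquad \mathcal E_T=\sum_{t=1}^T\|\hat H_t-H_t\|^2.$$

The path-lengths in (1) are $\Pi_T=\sum_{t\ge2}\|W_t-W_{t-1}\|$ and $\Pi_{2,T}=\sum_{t\ge2}\|W_t-W_{t-1}\|^2$.

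*Remark 1.* The proof of (1) uses the strong convexity inequality [1, Eq. (13)]. That inequality is equivalent to $H_t^HH_t\succeq I$, so it fails whenever $K<N$. We use it only in Theorem 2(ii), for comparison.

## IV. Balanced Anchoring with Local Compensation

BALC sets $V_t=0$ for $t\le\tau$. For a slot $t>\tau$, write $\bar H=\hat H_{t-\tau}$ and $E=\hat H_t-\bar H$. AP $c$ knows the block $E^c$. Let $E^{(c)}$ be $E$ with all other blocks set to zero. Ties in the minimizations below are broken by minimum norm.

### A. CC's Algorithm

Consider the compact convex set $\mathcal S=\{X\in\mathcal V:\bar HX=D(\bar H)\}$. It contains $W(\bar H)$, and all its elements produce the same received signals on $\bar H$.

**Algorithm 1** (CC, for slot $t$)

1. For each $c$, find $X_{[c]}\in\arg\min_{X\in\mathcal S}\|X^c\|$.
2. Form the anchor $\bar V=\frac1C\sum_cX_{[c]}\in\mathcal S$.
3. Let $\mathcal J$ be the derivative of $D$ at $\bar H$, or $\mathcal J=0$ if the derivative does not exist.
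4. Send $\bar V^c$ and the restriction of $\mathcal J$ to block $c$ to AP $c$.

By convexity, $\|\bar V^c\|^2\le\frac1C\|X_{[c]}^c\|^2+(1-\frac1C)p_c^2$. Therefore

$$p_c^2-\|X^c\|^2\le C\,(p_c^2-\|\bar V^c\|^2)\qquad\text{for all }X\in\mathcal S\text{ and all }c.\tag{3}$$

Thus every AP keeps at least a $1/C$ share of the largest spare power it could have. This spare power may be zero.

### B. AP's Algorithm

**Algorithm 2** (AP $c$, slot $t$)

1. Form the local target $Y^c=\bar H^c\bar V^c+\mathcal J[E^{(c)}]$.
2. Execute $V_t^c\in\arg\min_{V^c\in\mathcal V^c}\|\hat H_t^cV^c-Y^c\|$.
3. Send $\hat H_t^c$ to the CC. This step is also performed for $t\le\tau$.

The local targets sum to $D(\bar H)+\mathcal J[E]$, which is the linearization of the current desired effective channel.

### C. Discussion on Communication and Computation

For the rule (2), $\mathcal J[E^{(c)}]=\langle\nabla_cg(\bar H),E^c\rangle I$, where $\nabla_c$ is the gradient in block $c$. Each AP therefore receives $2N^cK$ complex numbers and sends $N^cK$ per slot. The corresponding counts for SOPIP are $(N^c+K)K$ and $2N^cK$. For a general rule, the CC can send $\bar H$ in place of $\mathcal J$.

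The CC solves $C$ second-order cone programs, which costs more than SOPIP's gradient steps. Each AP needs one singular value decomposition and a scalar search. We assume that these convex problems are solved exactly. BALC has no tuning parameter and uses no channel statistics.

### D. Performance Analysis for BALC

With $\mathcal J$ chosen at $H$ as in Algorithm 1, define

$$\xi(H,X)=\|D(H+X)-D(H)-\mathcal J[X]\|,\qquad M(H)=\sup_{X\ne0}\frac{\xi(H,X)}{\|X\|^2}.$$

Assumption 1 gives $\xi(H,X)\le2L\|X\|$. Hence $M$ is bounded on any compact set near which $D$ is twice continuously differentiable. It is bounded everywhere if $D$ has a Lipschitz derivative.

We first show that the ZF rule satisfies Assumption 1.

**Lemma 1.** For the rule (2), $g$ is globally Lipschitz, and it is smooth on an open set of full measure. At every full-rank $H$ where $g$ is differentiable,

$$g(H+X)-g(H)-\langle\nabla g(H),X\rangle\lesssim\|X\|^2/\sigma(H)\qquad\text{for all }X.\tag{4}$$

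The constants depend only on the dimensions and power limits.

*Proof:* See Appendix A.

The next lemma is the main step. It shows that an AP with a full-row-rank channel can meet its local target to second order, even with no spare power.

**Lemma 2.** Under Assumption 1, the residual $r^c=\|\hat H_t^cV_t^c-Y^c\|$ satisfies

$$r^c\le(L+p_c)\|E^c\|.\tag{5}$$

If $\sigma(\bar H^c)>0$, it also satisfies

$$r^c\le\frac{\xi(\bar H,2CE^{(c)})}{2C}+\frac{7C(L+p_c)^2\|\bar H^c\|}{p_c\,\sigma(\bar H^c)^2}\|E^c\|^2.\tag{6}$$

*Proof:* See Appendix B.

Define $L_1=(\sqrt C+2)L+p$ and

$$\kappa(H)=(2C+1)M(H)+7C\max_c\frac{(L+p_c)^2\|H^c\|}{p_c\,\sigma(H^c)^2}.$$

We set $\kappa(H)=\infty$ if some $\sigma(H^c)=0$. A term with an infinite coefficient is omitted from any minimum in which it appears.

**Theorem 1.** Let Assumption 1 hold, and let $\epsilon_t=\|\hat H_t-\hat H_{t-\tau}\|$. For every channel sequence and antenna configuration, BALC satisfies

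$$\mathrm{RE}_T^{\rm d}\le\tau Bp^2+2(L+p)^2\mathcal E_T+2\sum_{t=\tau+1}^T\min\big\{L_1^2\epsilon_t^2,\ \kappa(\hat H_{t-\tau})^2\epsilon_t^4\big\}.\tag{7}$$

*Proof:* Each of the first $\tau$ slots costs at most $Bp^2$. For $t>\tau$, the identity $\sum_cY^c=D(\bar H)+\mathcal J[E]$ gives

$$\hat f_t(V_t)^{1/2}\le\xi(\bar H,E)+\sum_cr^c.\tag{8}$$

By (5) and the Cauchy–Schwarz inequality, the right side is at most $L_1\epsilon_t$. By (6) and $\sum_c\|E^c\|^2=\epsilon_t^2$, it is also at most $\kappa(\bar H)\epsilon_t^2$. Finally, Assumption 1 gives

$$\big|f_t(V)^{1/2}-\hat f_t(V)^{1/2}\big|\le(L+p)\|\hat H_t-H_t\|\qquad\text{for all }V\in\mathcal V.\tag{9}$$

Applying $(x+y)^2\le2x^2+2y^2$ and summing over $t$ proves (7). ∎

From now on, let $\kappa=\max_t\kappa(\hat H_t)$. The hidden constants in the rest of this section and in Section V depend only on $B$, $C$, $L$ and $p$.

**Corollary 1.** Under Assumption 1, BALC satisfies

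$$\mathrm{RE}_T^{\rm d}=\mathcal O\big(\tau+\mathcal E_T+\min\{\tau^2\Gamma_{2,T},\ \kappa^2\tau^4\Gamma_{4,T}\}\big).\tag{10}$$

*Proof:* The function $\psi(x)=\min\{L_1^2x^2,\kappa^2x^4\}$ is nondecreasing, so

$$\psi(x+y)\le\psi(2x)+\psi(2y)\le16\psi(x)+4L_1^2y^2.$$

Apply this in (7), with $x=\|H_t-H_{t-\tau}\|$ and with $y$ the sum of the CSI error norms in slots $t$ and $t-\tau$. Hölder's inequality gives $\sum_{t>\tau}\|H_t-H_{t-\tau}\|^q\le\tau^q\Gamma_{q,T}$ for $q=2,4$. ∎

*Remark 2.* Suppose that the CSI is exact, $\tau$ and $\kappa$ are bounded, and both $H_t$ and $W_t$ move by order $T^{-1/4}$ per slot. Then (1) is at least of order $\sqrt T$, whereas (10) is $\mathcal O(1)$.

## V. BALC with a Safeguard and with Local CSI Delay

A channel can move while its desired precoder stays still, so (10) alone does not imply a bound in terms of $\Pi_T$. A simple safeguard provides both.

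Let $V_{t,1}$ be the output of BALC and let $V_{t,2}=\hat W_{t-\tau}$, with both equal to zero for $t\le\tau$. Put $S_i(t)=\sum_{s\le t}\hat f_s(V_{s,i})$. The CC can compute $S_i(t-\tau)$ from its delayed CSI. In *safeguarded BALC*, it instructs the APs to execute in slot $t$ the candidate with the smaller $S_i(t-\tau)$.

**Theorem 2.** Let $\Lambda_T=\min\{\tau\Pi_T,\tau^2\Pi_{2,T}\}$. Safeguarded BALC has the following guarantees.

i) Under Assumption 1, it satisfies (10), and also

$$\mathrm{RE}_T^{\rm d}=\mathcal O\Big(\tau+\Lambda_T+\mathcal E_T+\sum_t\|\hat W_t-W_t\|^2\Big).$$

ii) If $H_t^HH_t\succeq I$ for all $t$, then for any rule,

$$\mathrm{RE}_T^{\rm d}=\mathcal O(\tau+\Lambda_T+\min\{\Delta_T,\Delta_{2,T}\}).$$

*Proof:* Every estimated loss is at most $4Bp^2$. Let $t_i$ be the last slot in which candidate $i$ is selected. The estimated loss over all slots that select $i$ is at most

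$$S_i(t_i)\le S_i(t_i-\tau)+4\tau Bp^2\le\min_jS_j(T)+4\tau Bp^2.$$

Hence

$$\sum_t\hat f_t(V_t)\le2\min_jS_j(T)+8\tau Bp^2.\tag{11}$$

For the second candidate,

$$f_t(\hat W_{t-\tau})\le2B\|W_t-W_{t-\tau}\|^2+2B\|\hat W_{t-\tau}-W_{t-\tau}\|^2,\tag{12}$$

$$\sum_{t>\tau}\|W_t-W_{t-\tau}\|^2\le\min\{2p\tau\Pi_T,\tau^2\Pi_{2,T}\}.\tag{13}$$

Part (i) follows by applying (9) to both sides of (11), and then using Corollary 1, (12) and (13).

For (ii), let $\delta_t$ be the error of the CC's gradient estimate in [1]:

$$\delta_t=\max_{V\in\mathcal V}\|H_t^HH_t(V-W_t)-\hat H_t^H\hat H_t(V-\hat W_t)\|\le4Bp.$$

By the definitions in [1], $\sum_t\delta_t\le\Delta_T$ and $\sum_t\delta_t^2\le\Delta_{2,T}$. Thus $\sum_t\delta_t^2\lesssim\min\{\Delta_T,\Delta_{2,T}\}$. Taking $V=\hat W_t$ gives

$$\|\hat W_t-W_t\|\le\|H_t^HH_t(\hat W_t-W_t)\|\le\delta_t.$$

In $\hat f_t(V)=\langle\hat H_t^H\hat H_t(V-\hat W_t),V-\hat W_t\rangle$, replace the first factor by $H_t^HH_t(V-W_t)$, and then the second by $V-W_t$. This yields

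$$|\hat f_t(V)-f_t(V)|\le2\delta_t\|V-W_t\|+\delta_t^2\le\tfrac12f_t(V)+3\delta_t^2.$$

Using this in place of (9), together with (11)–(13), proves (ii). ∎

Now suppose that AP $c$ knows only $\hat H_{t-\tau_l}^c$ in slot $t$, as in [1, Section V].

**Corollary 2.** Under Assumption 1, BALC run on these delayed estimates satisfies

$$\mathrm{RE}_T^{\rm d}=\mathcal O\big(\tau+\tau_l+\mathcal E_T+\tau_l^2\Gamma_{2,T}+\min\{\tau^2\Gamma_{2,T},\kappa^2\tau^4\Gamma_{4,T}\}\big).$$

*Proof:* Transmit nothing in the first $\tau_l$ slots. Then apply Corollary 1 with $\hat H_{t-\tau_l}$ as the estimate of $H_t$. The accumulated squared error of this estimate is at most $2\mathcal E_T+2\tau_l^2\Gamma_{2,T}$. ∎

## VI. Optimality of BALC

### A. Worst-Case Channels

Let $C=K=N^1=N^2=2$ and $p_1=p_2=1$. For $s\in[0,1]$ and $x\in[-1,1]$, define $H(x)=[H^1(x),H^2]$ by

$$H^1(x)=\begin{bmatrix}1&0\\x&s\end{bmatrix},\qquad H^2=\begin{bmatrix}s&0\\0&1\end{bmatrix}.$$

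Consider the per-AP normalized pseudo-inverse rule

$$W^c(H)=\chi(H)\,\frac{(H^\dagger)^c}{\|(H^\dagger)^c\|}.\tag{14}$$

Here $\chi$ is a fixed smooth cutoff with values in $[0,1]$. It equals one on all the matrices $H(x)$ above, and it is compactly supported in the open set of full-rank channels with nonzero blocks. Thus $L$ and $\sup_HM(H)$ are absolute constants.

**Lemma 3.** There is an absolute constant $a_0\in(0,1)$ with the following property. Let $0<a\le a_0$ and $s^2\le a_0$. For $V_+,V_-\in\mathcal V$, put

$$\eta=\max_\pm\|H(\pm a)V_\pm-D(H(\pm a))\|.$$

If $V_+$ and $V_-$ have the same second block, then $\eta\ge\frac1{128}\min\{a,a^2/s^2\}$. If $V_+=V_-$, then $\eta\ge a/128$.

*Proof:* See Appendix C.

**Theorem 3.** Consider this network with the rule (14) and $B=5$. Let $T\ge2\tau$, and let $\sigma_0$, $\tau\epsilon$ and $e$ lie in $[0,a_0/2]$. Consider all sequences that satisfy, for every $t$ and $c$,

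$$\sigma(\hat H_t^c)\ge\sigma_0,\qquad\|H_t-H_{t-1}\|\le\epsilon,\qquad\|\hat H_t-H_t\|\le e.$$

The minimax expected regret of hierarchical schemes over these sequences is

$$\Theta\big(\tau+Te^2+T\min\{(\tau\epsilon)^2,\ (\tau\epsilon/\sigma_0)^4\}\big),\tag{15}$$

with absolute constants, and BALC attains it. The minimax expected regret of centralized schemes is $\Omega(T(\tau\epsilon)^2)$.

*Proof:* The upper bound is Corollary 1 with $\kappa\lesssim\sigma_0^{-2}$.

For the lower bound, take $s=2\sigma_0$. Then $\sigma(H^2)=s$ and $\sigma(H^1(x))\ge|\det H^1(x)|/\|H^1(x)\|\ge\sigma_0$. It suffices to force each term of (15) separately, using independent uniform signs $\varsigma_0,\varsigma_1,\dots$.

*Start-up.* Let $H_t=\hat H_t=H(\varsigma_0a_0)$ for all $t$. In the first $\tau$ slots, the precoder of AP 2 does not depend on $\varsigma_0$. By Lemma 3, each of these slots has expected loss $\Omega(1)$.

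*CSI error.* Let $H_t=H(\varsigma_0e)$ and $\hat H_t=H(0)$. No precoder depends on $\varsigma_0$, so each slot has expected loss $\Omega(e^2)$.

*Drift.* Let $H_t=\hat H_t=H(x_t)$, where

$$x_{2\tau k+j}=\varsigma_k\,\epsilon\min\{j,2\tau-j\},\qquad k\ge0,\quad1\le j\le2\tau.$$

At least $T/8$ slots have $\tau/2\le j\le\tau$. In such a slot, $|x_t|\ge\tau\epsilon/2$ and $t-\tau\le2\tau k$. Flipping $\varsigma_k$ therefore leaves the precoder of AP 2 unchanged, and Lemma 3 gives the last term of (15). For a centralized scheme, the flip leaves both precoders unchanged, so the expected loss in the slot is $\Omega((\tau\epsilon)^2)$. ∎

### B. Zero-Forcing under Gauss–Markov Fading

We now take the rule (2), exact local CSI, and the fading model of [1, Section VI]. The entries of $H_t$ are independent stationary first-order Gauss–Markov processes with correlation coefficient $\alpha\in(0,1)$. Those in row $k$ of block $c$ have law $\mathcal{CN}(0,\beta^{c,k})$, with $\beta^{c,k}>0$. Thus

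$$H_t=G+\nu Z,\qquad G=\alpha^\tau H_{t-\tau},\qquad\nu=\sqrt{1-\alpha^{2\tau}},$$

where $Z$ has the stationary law and is independent of the channels up to slot $t-\tau$. Constants in this subsection depend only on the dimensions, the power limits and the $\beta^{c,k}$.

Here $\kappa(H_t)$ is unbounded. Local channels can be nearly singular, and $g$ has a kink where the AP attaining the minimum in (2) changes. The next lemma controls both effects.

**Lemma 4.** Suppose that $N^c\ge K$ for all $c$. Let $\bar H=H_{t-\tau}$, $E=H_t-\bar H$, $\epsilon=\|E\|$ and $\omega_c=\|\bar H^c\|/\sigma(\bar H^c)^2$. For every matrix $X$ determined by $E$,

$$\mathbb E\{\xi(\bar H,X)^2\mid E\}\lesssim\|X\|^3,\qquad\mathbb E\{\min\{1,\epsilon^2\omega_c^2\}\mid E\}\lesssim\epsilon(1+\epsilon).$$

*Proof:* See Appendix D.

**Theorem 4.** Let $C\ge2$ and $2\le K\le N$. There is $\nu_0>0$ such that the following hold for all $\nu\le\nu_0$ and $t>\tau$.

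i) If $N^c\ge K$ for all $c$, then BALC has $\mathbb Ef_t(V_t)\lesssim\nu^3$, and every hierarchical scheme has $\mathbb Ef_t(V_t)\gtrsim\nu^3$.

ii) If $N^c<K$ for some $c$, then both statements hold with $\nu^2$ in place of $\nu^3$.

iii) In either case, every centralized scheme has $\mathbb Ef_t(V_t)\gtrsim\nu^2$. Moreover, $\mathbb E\|W_t-W_{t-\tau}\|^2\gtrsim\nu^2$.

*Proof:* *Upper bounds.* The entries of $E$ have variances $2(1-\alpha^\tau)\beta^{c,k}\le2\nu^2\beta^{c,k}$, so $\mathbb E\epsilon^q\lesssim\nu^q$ for $q=2,3,4$. Neither (8) nor Lemma 2 uses the bound $B$. They give $f_t(V_t)\le L_1^2\epsilon^2$, which proves the upper bound in (ii). In case (i), they also give

$$f_t(V_t)\lesssim\xi(\bar H,E)^2+\sum_c\Big(\xi(\bar H,2CE^{(c)})^2+\epsilon^2\min\{1,\epsilon^2\omega_c^2\}\Big).$$

By Lemma 4, the expectation is $\mathcal O(\mathbb E\{\epsilon^3+\epsilon^4\})=\mathcal O(\nu^3)$.

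For the lower bounds, let $\mathcal F$ consist of the seed and the channels up to slot $t-\tau$. Given $\mathcal F$, the local paths $(H^c_{t-\tau+1},\dots,H_t^c)$ are independent across APs. The contribution $H_t^cV_t^c$ depends only on $\mathcal F$ and the path of AP $c$.

*Lower bound in (i).* Given $\mathcal F$, draw two independent copies, labeled $+$ and $-$, of each of the paths of APs 1 and 2. For any quantity $Q$, put

$$\square Q=Q_{++}-Q_{+-}-Q_{-+}+Q_{--}.$$

Then $\square(H_tV_t)=0$, and each of the four combinations has the original law. Hence

$$K\,\mathbb E(\square g)^2\le16\,\mathbb Ef_t(V_t).\tag{16}$$

On channels of the form $H^c=h_c[I,0]$ with $h_c>0$, we have $g_c=p_c\sum_lh_l^2/(\sqrt Kh_c)$. Let $H_*$ be the point with $h_1=p_1$, $h_2=p_2$ and $h_c=p_c/2$ for $c\ge3$. Near $H_*$, the functions $g_1$ and $g_2$ are smooth, and

$$g=\tfrac12(g_1+g_2-|\phi|),\qquad\phi=g_1-g_2.$$

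At $H_*$, the function $\phi$ vanishes and has nonzero partial derivatives in both $h_1$ and $h_2$. For $i=1,2$, choose a block $X^i$ with $\langle\nabla_i\phi(H_*),X^i\rangle=1$.

For a small constant $\theta>0$, consider the event on which:

- $\|G-H_*\|\le\theta$ and $|\phi(G)|\le\theta\nu$;
- $\|Z^i_\pm\mp X^i\|\le\theta$ for $i=1,2$, and $\|Z^c\|\le\theta$ for $c\ge3$.

Since $\nabla\phi(H_*)\ne0$, the first condition defines a set of volume $\Omega(\nu)$, on which the density of $G$ is bounded below. The second condition is independent of the first and has constant probability. The event therefore has probability $\Omega(\nu)$.

For small enough $\theta$ and $\nu_0$, the four values of $\phi/\nu$ on this event are within $1/2$ of $2,0,0,-2$, respectively. Thus $\square|\phi|\ge2\nu$, while $\square(g_1+g_2)=\mathcal O(\nu^2)$. So $|\square g|\ge\nu/2$ on the event, and (16) gives $\mathbb Ef_t(V_t)\gtrsim\nu^3$.

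*Lower bound in (ii).* Suppose $N^1<K$. We first claim that there is a point $H_*$, near which $g$ is smooth, with $\langle\nabla_1g(H_*),H_*^1\rangle\ne0$. Otherwise this derivative would vanish almost everywhere, by Lemma 1. Fubini's theorem and Lipschitz continuity would then give $g(H)=g([0,H^2,\dots,H^C])$ for all $H$. This fails at $H=[I,0]$, where the left side is positive and the right side is zero.

Let $w$ be a unit vector orthogonal to the range of $H_t^1$, chosen as a measurable function of that range. Condition on $\mathcal F$ and on the paths of all APs $c\ge2$, which fixes $Y=\sum_{c\ge2}H_t^cV_t^c$. Then

$$f_t(V_t)\ge m(Z^1):=|w^HYw-g(H_t)|^2.$$

Replacing $Z^1$ by $Z'=(1+\nu)Z^1+G^1$ multiplies $H_t^1$ by $1+\nu$, so it leaves $w$ unchanged. If $G$ is in a small fixed ball around $H_*$ and every $\|Z^c\|\le1$, this replacement changes $g$ by $\Omega(\nu)$. Hence $m(Z^1)+m(Z')\gtrsim\nu^2$.

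Integrate this inequality over $\|Z^1\|\le1$. The map $Z^1\mapsto Z'$ has Jacobian at least one and a bounded image, and the Gaussian density is bounded below on bounded sets. The conditional mean of $m$ is therefore $\Omega(\nu^2)$. The conditions on $G$ and on $Z^c$ for $c\ge2$ hold with probability $\Omega(1)$, which proves (ii).

*Proof of (iii).* Restrict to the event that $\|Z\|\le1$ and $G$ lies in a fixed closed ball of full-rank matrices. This event has probability $\Omega(1)$, and on it $\|H_t\|\lesssim1$ and $g(H_t)\gtrsim1$.

A centralized $V_t$ is determined by $\mathcal F$. If $\|V_t\|$ is below a small constant, the loss on the event is $\Omega(1)$. Otherwise, the average of the losses at $Z$ and $-Z$ is at least $\nu^2\|\mathrm{off}(ZV_t)\|^2$, where $\mathrm{off}$ keeps the off-diagonal entries. Since $K\ge2$, the mean of $\|\mathrm{off}(ZV)\|^2$ over $\|Z\|\le1$ is a positive definite quadratic form in $V$. The event thus contributes $\Omega(\nu^2)$ to the expected loss.

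Finally, take $V_t=W_{t-\tau}$. On the event, its loss is $\mathcal O(\|W_t-W_{t-\tau}\|^2)$, which gives the last claim. ∎

*Remark 3.* By (13) and Theorem 4(iii), the expectation of the expression in (1) is $\Omega((T-\tau)\nu^2)$ in this model. When every $N^c\ge K$, BALC has expected regret $\mathcal O(\tau+T\nu^3)$. The default configuration in [1], with $C=3$, $N^c=16$ and $K=15$, meets this antenna condition.

## VII. Conclusions

Timely local CSI improves the order of the dynamic regret in hierarchical precoding. For known smooth rules and bounded local channels of uniformly full row rank, BALC reduces the drift term from second to fourth order without a power margin, and this order cannot be improved in general. For power-normalized ZF under slow Gauss–Markov fading with exact local CSI, the optimal exponent is three if every AP has at least $K$ antennas, and two otherwise. These results concern orders of growth. We have not optimized the constants or evaluated BALC numerically.

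## Appendix A: Proof of Lemma 1

For full-rank $H$, the quantity $1/g(H)=\max_c\|(H^\dagger)^c\|/p_c$ is a norm of $H^\dagger$. Hence $g(H)\asymp\sigma(H)$ for all $H$.

Fix a full-rank $H$, and write $\sigma=\sigma(H)$ and $P=I-H^\dagger H$. Differentiating $H^\dagger=H^H(HH^H)^{-1}$ gives the standard formulas

$$\mathrm dH^\dagger[X]=-H^\dagger XH^\dagger+PX^H(H^\dagger)^HH^\dagger,\qquad\mathrm dP[X]=-H^\dagger XP-(H^\dagger XP)^H.$$

The first and second derivatives of $H^\dagger$ are therefore $\mathcal O(\sigma^{-2})$ and $\mathcal O(\sigma^{-3})$.

Let $c$ attain the minimum in (2) at $H$, so that $\|(H^\dagger)^c\|\asymp1/\sigma$. Since $\sigma(\cdot)$ is 1-Lipschitz, all these estimates persist on the ball of radius $\theta\sigma$ around $H$, for a small constant $\theta$. By the chain rule, $g_c$ has gradient $\mathcal O(1)$ and Hessian $\mathcal O(1/\sigma)$ on this ball. We have $g\le g_c$ with equality at $H$. So for $\|X\|\le\theta\sigma$,

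$$g(H+X)-g(H)\le\langle\nabla g_c(H),X\rangle+\mathcal O(\|X\|^2/\sigma)\lesssim\|X\|.\tag{17}$$

If $\|X\|>\theta\sigma(H)$, including when $\sigma(H)=0$, then $g(H+X)\lesssim\sigma(H)+\|X\|\lesssim\|X\|$. Thus $g(H+X)-g(H)\lesssim\|X\|$ always holds, and by symmetry $g$ is Lipschitz.

If $g$ is differentiable at $H$, then $\nabla g(H)=\nabla g_c(H)$, because $g_c-g$ has a minimum there. So (17) gives (4) for $\|X\|\le\theta\sigma$. For larger $X$, (4) follows from Lipschitz continuity.

Finally, the functions $g_c^{-2}$ are rational in the real coordinates of $H$. Any two of them either coincide identically or agree only on a relatively closed null set. At a full-rank point outside these null sets, one index attains the minimum throughout a neighborhood, so $g$ is smooth there. ∎

## Appendix B: Proof of Lemma 2

The feasible point $\bar V^c$ has residual $\|E^c\bar V^c-\mathcal J[E^{(c)}]\|\le(p_c+L)\|E^c\|$. This proves (5).

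To prove (6), we use the feasibility of the rule at an exaggerated channel. Put $\lambda=2C$ and

$$U=W(\bar H+\lambda E^{(c)})\in\mathcal V,\qquad F=\frac{D(\bar H+\lambda E^{(c)})-D(\bar H)}{\lambda}.$$

Write $u=U^c$, $v=\bar V^c$, $d=\|u-v\|$ and $s=p_c^2-\|v\|^2\ge0$. Define

$$R=(\bar H^c)^\dagger(F-E^cu),\qquad S=(\bar H^c)^\dagger(F-E^cv),\qquad z=\frac{(L+p_c)\|E^c\|}{\sigma(\bar H^c)}.$$

Since $\|F\|\le L\|E^c\|$ and $S-R=(\bar H^c)^\dagger E^c(u-v)$,

$$\|R\|\le z,\qquad\|S\|\le z,\qquad|\langle v,S-R\rangle|\le zd.\tag{18}$$

We show that $v+S$ exceeds the power limit by only $\mathcal O(z^2)$. Let $\tilde U$ be $U$ with block $c$ replaced by $u-\lambda R$. Since $\bar H^c(\bar H^c)^\dagger=I$,

$$\bar H\tilde U=(\bar H+\lambda E^{(c)})U-\lambda F=D(\bar H).$$

The midpoint $X=(\bar V+\tilde U)/2$ therefore satisfies $\bar HX=D(\bar H)$, and its blocks other than $c$ are feasible. If block $c$ is also feasible, then (3) gives $\|X^c\|^2\ge p_c^2-Cs$. If it is not, the same inequality is immediate. Multiplying by four,

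$$\begin{aligned}4p_c^2-2\lambda s&\le\|v+u-\lambda R\|^2\\&\overset{(a)}\le4p_c^2-d^2-4\lambda\langle v,R\rangle+2\lambda dz+\lambda^2z^2,\end{aligned}$$

where $(a)$ uses $\|v+u\|^2\le4p_c^2-d^2$ and $\langle v+u,R\rangle\ge2\langle v,R\rangle-dz$. Rearranging,

$$2\langle v,R\rangle\le s-\frac{d^2}{2\lambda}+dz+\frac\lambda2z^2.$$

Combining this with (18), and then maximizing over $d$,

$$\|v+S\|^2\le p_c^2+3dz-\frac{d^2}{2\lambda}+\Big(\frac\lambda2+1\Big)z^2\le p_c^2+(10C+1)z^2.$$

Let $v'$ be the projection of $v+S$ onto $\mathcal V^c$. The last display gives $\|v'-v-S\|\le(10C+1)z^2/(2p_c)$. Nonexpansiveness of the projection gives $\|v'-v\|\le z$. Since $\bar H^cS=F-E^cv$,

$$\hat H_t^cv'-Y^c=\big(F-\mathcal J[E^{(c)}]\big)+\bar H^c(v'-v-S)+E^c(v'-v).$$

The first term has norm $\xi(\bar H,\lambda E^{(c)})/\lambda$. Also $\|E^c\|\le\|\bar H^c\|z/p_c$, so the other two terms together have norm at most $(5C+\frac32)\|\bar H^c\|z^2/p_c$. Since $V_t^c$ minimizes the residual and $5C+\frac32\le7C$, we obtain (6). ∎

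## Appendix C: Proof of Lemma 3

Let $b=\sqrt{1+s^2}$ and $n_c(x)=\|(H(x)^\dagger)^c\|$. The functions $n_c$ are positive and smooth in $(x,s)$ on a compact parameter set, and $n_c(0)=1/b$. They are even in $x$, because conjugating both blocks by $\mathrm{diag}(1,-1)$ reverses the sign of $x$. Hence $1/n_c(x)=b+\mathcal O(x^2)$, uniformly in $s$. Since $\sum_cH^c(H^\dagger)^c=I$, there is an absolute constant $\gamma\ge1$ with

$$\|D(H(x))-bI\|\le\gamma x^2.$$

Set $a_0=1/(128\gamma)$ and $\zeta=\eta+\gamma a^2$. Then $a^2\le\zeta$ and $\|H(\pm a)V_\pm-bI\|\le\zeta$.

Let $U_\pm$ be the first block of $V_\pm$. AP 2 contributes at most $\|H^2\|=b$ to the real part of the trace of $H(\pm a)V_\pm$. Therefore

$$\Re\{\mathrm{tr}\{H^1(\pm a)U_\pm\}\}\ge b-\sqrt2\,\zeta.$$

Put $b_a=\sqrt{b^2+a^2}\in[1,2]$ and $Q_\pm=H^1(\pm a)^H/b_a$, so that $\|Q_\pm\|=1$. Since $b_a-b\le a^2/2$,

$$\|U_\pm-Q_\pm\|^2\le2-2\langle Q_\pm,U_\pm\rangle\le a^2+2\sqrt2\,\zeta\le4\zeta.$$

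In particular, $|[U_\pm]_{1,1}-1/b_a|\le2\sqrt\zeta$ and $|[U_\pm]_{2,1}|\le2\sqrt\zeta$.

If the second blocks agree, subtracting the $(2,1)$ entries of the two effective channels gives

$$\big|a([U_+]_{1,1}+[U_-]_{1,1})+s([U_+]_{2,1}-[U_-]_{2,1})\big|\le2\zeta.$$

It follows that

$$a/2\le\zeta+2a\sqrt\zeta+2s\sqrt\zeta\le3\zeta+2s\sqrt\zeta.$$

One of the last two terms is at least $a/4$, so $\zeta\ge\frac1{64}\min\{a,a^2/s^2\}$. Our choice of $a_0$ ensures $\gamma a^2\le\frac1{128}\min\{a,a^2/s^2\}$, which proves the first claim.

If $V_+=V_-$, the term containing $s$ vanishes. Then $\zeta\ge a/6$, and $\eta\ge a/6-a/128\ge a/128$. ∎

## Appendix D: Proof of Lemma 4

All probabilities below are conditional on $E$. The matrix $(H_t+H_{t-\tau})/2$ is independent of $E$. Thus $\bar H$ has mean $-E/2$ and independent complex Gaussian entries, with variances $(1+\alpha^\tau)\beta^{c,k}/2\asymp1$.

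*Small singular values.* Fix $c$. Let $d_k$ be the distance from row $k$ of $\bar H^c$ to the span of its other rows. By the Schur complement formula (the negative second moment identity),

$$\sigma(\bar H^c)^{-2}\le\mathrm{tr}\{(\bar H^c(\bar H^c)^H)^{-1}\}=\sum_kd_k^{-2}.$$

Condition on the other rows. Since $N^c\ge K$, we can choose a unit vector orthogonal to them. Let $\zeta_k$ be the component of row $k$ along this vector. Then $d_k\ge|\zeta_k|$, and $\zeta_k$ has a bounded density on $\mathbb C$, so $\Pr\{|\zeta_k|^2\le x\}\lesssim x$. In particular,

$$\mathbb E\{1/\sigma(\bar H)\}\le\mathbb E\{1/\sigma(\bar H^c)\}\lesssim1.\tag{19}$$

Let $y_k=(\|\bar H^c\|^2-|\zeta_k|^2)^{1/2}$. Row $k$ has isotropic covariance, so $y_k$ is independent of $\zeta_k$ given the other rows. Moreover, $\mathbb Ey_k\lesssim1+\epsilon$ and

$$\omega_c\le\sum_k\big(|\zeta_k|^{-1}+y_k|\zeta_k|^{-2}\big).$$

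A union bound gives $\Pr\{\omega_c>x\}\lesssim(1+\epsilon)/x$. Therefore

$$\mathbb E\min\{1,\epsilon^2\omega_c^2\}=\int_0^1\Pr\{\omega_c>\sqrt x/\epsilon\}\,\mathrm dx\lesssim\epsilon(1+\epsilon).$$

*Linearization error.* Let $q=g(\bar H+X)-g(\bar H)-\langle\nabla g(\bar H),X\rangle$. Almost surely, $\xi(\bar H,X)=\sqrt K|q|$ and $|q|\lesssim\|X\|$. By (4) and (19), $\mathbb E\max\{q,0\}\lesssim\|X\|^2$.

Define $\Phi(A)=\mathbb Eg(\bar H+A)$. Its gradient is the convolution of the bounded function $\nabla g$ with a Gaussian density whose variances are of order one. Hence $\nabla\Phi$ is Lipschitz with constant $\mathcal O(1)$, and

$$|\mathbb Eq|=|\Phi(X)-\Phi(0)-\langle\nabla\Phi(0),X\rangle|\lesssim\|X\|^2.$$

It follows that $\mathbb E|q|=2\,\mathbb E\max\{q,0\}-\mathbb Eq\lesssim\|X\|^2$. Together with $|q|\lesssim\|X\|$, this gives $\mathbb Eq^2\lesssim\|X\|^3$. ∎
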